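\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Kprox}{\mathcal{K}_{\prox}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{How much can a variable metric accelerate?\\
The proximal complexity of finite sum composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

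\begin{document}
\maketitle

\begin{abstract}
This paper determines how many evaluations of a variable metric proximity operator are needed to solve a composite problem, when the algorithm knows the smooth part and selects each metric freely. For a convex sum of $n$ generalized linear losses with an $L$-Lipschitz gradient and a minimizer of norm at most $R$, we prove that every deterministic algorithm needs $\Omega(\min\{\sqrt{LR^2/\epsilon},\sqrt n\})$ evaluations to reach the accuracy $\epsilon$. The first term is attained by FISTA, and the second one, up to a logarithmic factor, by an interior point method. The bound already holds for the squared hinge loss and the indicator function of an affine set, in which case an evaluation is a weighted least squares solve. It follows that deterministic linear programming requires $\Omega(\sqrt n)$ such solves on polynomially conditioned instances, whatever the weights. The same construction shows that the known exponents of deterministic reweighted least squares for $\ell_p$ regression are optimal for every $p$, including $n^{1/3}$ for $\ell_1$ and $\ell_\infty$. Finally, in the non-convex setting, no choice of metrics improves on the proximal complexity $O(1/\epsilon)$ of {\tt 3P-SPIDER}.
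\end{abstract}

\section{Introduction}

Many estimation procedures in Statistics and Machine Learning minimize a composite function
\begin{equation}\label{eq:problem}
F(s)=W(s)+g(s),\qquad W(s)=\frac1n\sum_{i=1}^n W_i(s),\qquad s\in\R^q,
\end{equation}
where $W_i$ is a smooth loss and the convex function $g$ encodes penalties and constraints. Forward-Backward algorithms alternate a gradient step on $W$ with a proximal, or backward, step on $g$. Their variable metric versions compute the backward step in a norm which changes along the iterations:
\begin{equation}\label{eq:prox}
\prox^B_g(s)=\argmin_{x\in\R^q}\Big(g(x)+\frac12\|x-s\|_B^2\Big),
\end{equation}
where $B$ is a positive definite matrix. The step size is absorbed in $B$.

Fort and Moulines (2023) count the backward steps separately from the forward ones. In the non-convex setting, their algorithm {\tt 3P-SPIDER} uses $\Kprox=O(1/\epsilon)$ of them. They motivate the variable metric by the acceleration it brings, including over inertial schemes, and they point out that \eqref{eq:prox} can be hard to compute. This raises the question studied here: how many backward steps can be saved by the best possible choice of the metrics?

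In order to isolate this question, we grant the algorithm three advantages. {\sf (a1)} It knows the function $W$. {\sf (a2)} It may choose each metric from the past answers, with no restriction on its structure or its spectrum. {\sf (a3)} Only the evaluations of \eqref{eq:prox} are counted. In return, these evaluations are its only access to $g$. The usual lower bounds do not apply to this model. Nothing can be hidden in $W$, and when $W$ is a positive definite quadratic, one evaluation solves the problem.

\bigskip

Our first contribution is a resisting oracle which defeats arbitrary metrics; see Section~\ref{sec:oracle}. At each call it introduces two new directions and compares their lengths in the metric proposed by the algorithm. It then arranges the instance so that $W$ penalizes the direction which the metric regards as the cheaper one.

\bigskip

The second contribution is the proximal complexity of convex sums of $n$ generalized linear losses; see Section~\ref{sec:theory}. For deterministic algorithms, and up to universal constants,
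\[
\min\Big\{\sqrt{LR^2/\epsilon},\ \sqrt n\Big\}\ \lesssim\ \Kprox\ \lesssim\ \min\Big\{\sqrt{LR^2/\epsilon},\ \sqrt n\,\log\frac{2nLR^2}{\epsilon}\Big\}.
\]
The lower bound is the main result of the paper. In the worst case, no variable metric improves on the rate of the Euclidean inertial scheme before a number of backward steps of order $\sqrt n$, which is the time scale of an interior point method. We also show that the bound $\Kprox=O(1/\epsilon)$ of {\tt 3P-SPIDER} is optimal, even among randomized algorithms.

\bigskip

In Section~\ref{sec:appli}, the construction is applied to linear programming and to $\ell_p$ regression. We prove that the exponent $1/2$ of interior point methods, and the exponent $|p-2|/(2p+|p-2|)$ of reweighted least squares, cannot be improved by any deterministic algorithm which accesses the constraints through weighted least squares solves. To our knowledge, these are the first lower bounds which hold for every rule for choosing the weights.

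\bigskip

Sections~\ref{sec:proof3} to \ref{sec:proof5} contain the proofs of the lower bounds. The interior point upper bound combines known ideas and is proved in the Appendix.

\bigskip

{\bf Notations.} The Euclidean scalar product and norm are $\ps{\cdot}{\cdot}$ and $\|\cdot\|$, and $\|\cdot\|_p$ is the $\ell_p$ norm. We write $\ps{x}{y}_B=\ps{Bx}{y}$ and $\|x\|_B^2=\ps{x}{x}_B$. The canonical basis is $(e_i)$, and $\one=\sum_i e_i$. Inequalities between vectors are componentwise, and $s_-=\max(-s,0)$. The affine hull is denoted by $\aff$, and $\iota_\A$ is the $\{0,+\infty\}$-valued indicator function of $\A$. Affine sets are nonempty, and we call $\prox^B_{\iota_\A}$ the $B$-projection onto $\A$. The letters $c$ and $C$ stand for positive universal constants.

\section{Motivating examples}

\subsection{Variable Metric Forward-Backward algorithms}

The iteration $s\leftarrow\prox_g^{B}(s-B^{-1}\nabla W(s))$ with a varying matrix $B$ goes back to Chen and Rockafellar (1997); see also Combettes and V\~u (2014). The metric may come from a Newton or quasi-Newton model (Lee et al., 2014), from a Majorize-Minimize principle (Chouzenoux et al., 2014), or from a learning procedure (Suzuki and Ono, 2026). It may be combined with inertia (Bonettini et al., 2016). The backward step often requires an inner solver (see e.g. Li and Yuan, 2026), which is the reason for counting it. Every deterministic rule which builds the metric from $W$ and from the past iterates belongs to our model.

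The existing lower bounds are of two kinds. Those of the first kind hide the smooth part and count the evaluations of its derivatives (Nemirovski and Yudin, 1983; Arjevani et al., 2019; Carmon et al., 2020a; Zhou, 2026). Those of the second kind count proximal steps in the Euclidean metric (Woodworth and Srebro, 2016; Jang et al., 2023), or calls to weaker oracles (Garber, 2026). From this literature we borrow the principle of a resisting oracle which takes each new direction orthogonal to the past. This principle alone is not sufficient here, because neither the known function $W$ nor the metrics are invariant under rotations.

\subsection{Interior point methods and reweighted least squares}\label{sec:wls}

When $g=\iota_\A$ for an affine set $\A\subseteq\R^n$, \eqref{eq:prox} is a weighted least squares problem. A Newton step of an interior point method on $\A\cap\R_+^n$ is a problem of this form, and $O(\sqrt n\log(1/\epsilon))$ steps suffice (Renegar, 1988; Nesterov and Nemirovskii, 1994). Lower bounds are known for specified families of methods. Todd and Ye (1996) obtain $\Omega(n^{1/3})$ iterations for long-step primal-dual algorithms. Deza et al. (2008) obtain $\sqrt n$, up to logarithmic factors, for algorithms which follow the central path. Allamigeon et al. (2018, 2022) rule out strongly polynomial bounds for path-following methods, by using instances with very large coefficients. These results say nothing about an algorithm which leaves the central path or chooses its weights by another principle.

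Reweighted least squares algorithms minimize $\|s\|_p$ over $\A$ with the same primitive. For a constant accuracy and up to logarithmic factors, $n^{1/3}$ solves suffice when $p\in\{1,\infty\}$ (Christiano et al., 2011; Chin et al., 2013; Ene and Vladu, 2019). When $1<p<\infty$, $n^{|p-2|/(2p+|p-2|)}$ solves suffice (Adil et al., 2019). Some of these solves involve one more explicit linear constraint; by linearity, they cost a bounded number of projections onto $\A$. The closest lower bounds are those of Carmon et al. (2020b) and Adil et al. (2024). They concern an unknown convex function accessed through a ball or proximal oracle in a fixed norm. They establish the optimality of an acceleration scheme, but do not bound the number of solves needed for regression.

\section{The resisting oracle}\label{sec:oracle}

\subsection{The class of algorithms}

The operator \eqref{eq:prox} is well defined under the following assumption.

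\begin{assumption}\label{A1}
The function $g:\R^q\to(-\infty,+\infty]$ is convex, proper and lower semicontinuous.
\end{assumption}

An {\em algorithm with $N$ calls} proceeds as follows. For $k=1,\dots,N$, it selects a point $s_k\in\R^q$ and a positive definite matrix $B_k$ as arbitrary functions of $\pi_1,\dots,\pi_{k-1}$, and it receives $\pi_k=\prox_g^{B_k}(s_k)$. Its output $\hat s$ is an arbitrary function of $\pi_1,\dots,\pi_N$. All these functions may depend on $W$ and on the parameters of the problem class. Arithmetic is exact. Algorithms are deterministic, except in Theorem~\ref{theo:nonconvex}.

\subsection{The construction}

In this section $q=n$. Algorithm~\ref{algo} answers $M$ calls while building an affine set. It maintains revealed points $v_1,\dots,v_k$, whose affine hull contains the answers, and one hidden point $x_k$ which is compatible with all the answers given so far.

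\begin{algorithm}[ht]
\caption{The resisting oracle}\label{algo}
\begin{algorithmic}[1]
\Require $M\geq1$ and $x_0\in\R^n$.
\Ensure $\A^-=\aff(v_1,\dots,v_M)$ and $\A^+=\aff(v_1,\dots,v_M,x_M)$.
\For{$k=1,\dots,M$}
\State Receive the call $(s_k,B_k)$.
\State $U_k=\Span\big(\{x_0,\,B_ks_k,\,B_kx_{k-1}\}\cup\{a_l,\,b_l,\,y_l,\,B_kv_l:\ l<k\}\big)$.
\State\label{line:choice} Choose nonzero $a_k,b_k\in U_k^\perp$ with $\ps{a_k}{b_k}=0$ and $\|a_k\|_{B_k}\geq\|b_k\|_{B_k}$.
\State $v_k=x_{k-1}+a_k-b_k$.
\State Answer $\pi_k$, the $B_k$-projection of $s_k$ onto $\aff(v_1,\dots,v_k)$. Set $y_k=B_k(s_k-\pi_k)$.
\State $x_k=x_{k-1}+t_ka_k$, where $t_k=\|a_k-b_k\|_{B_k}^2\big/\ps{a_k-b_k}{a_k}_{B_k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Observe that $\dim U_k\leq 4k-1$, and that $x_0,a_1,b_1,\dots,a_M,b_M$ are pairwise orthogonal.

\begin{proposition}\label{prop:oracle}
Whatever the choices made in line~\ref{line:choice}, the following holds.
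\begin{enumerate}
\item For every $k$, $t_k\in(0,2]$.
\item For every $k$, $\pi_k$ is the $B_k$-projection of $s_k$ onto $\A^-$, and also onto $\A^+$.
\item Set $z=\sum_{k=1}^M b_k/\|b_k\|^2$. Every $s\in\A^-$ satisfies $\ps{z}{s}=-1$ and $\ps{x_0}{s}=\|x_0\|^2$.
\end{enumerate}
\end{proposition}

The algorithm therefore cannot tell $\A^-$ from $\A^+$. The hidden point moves along the $a_k$'s only, whereas every point of $\A^-$ has a component along the $-b_k$'s. It remains to choose directions such that $W$ is insensitive to $a_k$ and penalizes $-b_k$.

\subsection{The choice of the two directions}

Suppose first that $W$ penalizes negative coordinates. We take two directions close to vectors of the canonical basis. They play symmetric roles, so the inequality in line~\ref{line:choice} is obtained by naming them in the right order. Each of them needs a small correction in order to lie in $U_k^\perp$. These corrections accumulate, and they must not destroy the positivity of the hidden point. The next result shows that they can be controlled for a number of calls of order $\sqrt n$.

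\begin{proposition}\label{prop:orthant}
Let $1\leq M\leq\sqrt n/140$ and $x_0=(2n)^{-1/2}\one$. Against any algorithm, the directions can be chosen so that
\[
x_M\geq\frac{\one}{\sqrt{8n}},\qquad \|x_M\|^2\leq 5M,\qquad \|s_-\|^2\geq\frac1{8M}\quad\text{for all } s\in\A^-.
\]
\end{proposition}

Suppose next that $W$ penalizes large coordinates. We then take $b_k$ close to a basis vector and $a_k$ spread over many coordinates. A trace argument shows that no metric can make all the spread vectors much cheaper than a typical basis vector.

\begin{proposition}\label{prop:flat}
Let $1\leq M\leq n/64$ and $x_0=0$. Against any algorithm, the directions can be chosen so that $\|a_k\|^2\leq800$, $1/2\leq\|b_k\|^2\leq1$, $\|b_k\|_1\leq7\sqrt M$ and, for every $p\in[2,\infty]$,
\[
\|x_M\|_p\leq 84\,n^{1/p-1/2}\sqrt{M+\log n},\qquad \|s\|_p\geq\frac{M^{1/p-1}}{21}\quad\text{for all } s\in\A^-.
\]
\end{proposition}

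\section{Non-asymptotic complexity analysis}\label{sec:theory}

We first consider convex sums of generalized linear losses.

\begin{assumption}\label{A2}
For every $i$, $W_i(s)=w_i(\ps{X_i}{s})$, where $X_i\in\R^q$ and $w_i:\R\to\R$ is convex and differentiable. The gradient $\nabla W$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A3}
The function $F$ has a minimizer $s_\star$ such that $\|s_\star\|\leq R$.
\end{assumption}

A\ref{A2} covers logistic regression, and also the model with random effects of Fort and Moulines (2023) once its ridge penalty is included in $g$. It covers the squared hinge loss
\begin{equation}\label{eq:hinge}
W(s)=\frac L2\,\|s_-\|^2,\qquad s\in\R^n,
\end{equation}
for which $X_i=e_i$. This single function is enough for the lower bound.

\begin{theorem}\label{theo:main}
Let $L,R>0$, let $W$ be given by \eqref{eq:hinge}, and let $N+1\leq\sqrt n/140$. For any algorithm with $N$ calls, there exists an affine set $\A\subset\R^n$ of dimension at most $N+1$ such that $F=W+\iota_\A$ satisfies A\ref{A3} and
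\[
F(\hat s)-\min F\ \geq\ \frac{LR^2}{80\,(N+1)^2}.
\]
\end{theorem}

FISTA uses the constant metric $L\,\mathrm I$ and guarantees $F(\hat s)-\min F\leq 2LR^2/(N+1)^2$ for $N\geq1$ (Beck and Teboulle, 2009). The rate in Theorem~\ref{theo:main} is therefore exact. The restriction on $N$ cannot be relaxed by more than a logarithmic factor, as the next proposition shows. It is a version of the proximal path-following method of Tran-Dinh et al. (2014).

\begin{proposition}\label{prop:upper}
Assume A\ref{A2} and let $0<\epsilon\leq LR^2$. There is an algorithm with at most $C\sqrt n\log(2nLR^2/\epsilon)$ calls such that $F(\hat s)-\min F\leq\epsilon$ whenever A\ref{A1} and A\ref{A3} hold.
\end{proposition}

Let $\Kprox$ be the smallest $N$ with the following property: for every $q$ and every $W$ satisfying A\ref{A2}, some algorithm with $N$ calls achieves $F(\hat s)-\min F\leq\epsilon$ for all $g$ such that A\ref{A1} and A\ref{A3} hold.

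\begin{corollary}[of Theorem~\ref{theo:main}]\label{coro:complexity}
For all $n\geq1$ and $0<\epsilon\leq LR^2$,
\[
\Big\lfloor\min\Big\{\frac19\sqrt{\frac{LR^2}{\epsilon}},\ \frac{\sqrt n}{140}\Big\}\Big\rfloor\ \leq\ \Kprox\ \leq\ C\min\Big\{\sqrt{\frac{LR^2}{\epsilon}},\ \sqrt n\,\log\frac{2nLR^2}{\epsilon}\Big\}.
\]
\end{corollary}

\bigskip

{\bf What the metric does bring.} If every $B_k$ is a multiple of the identity, the rate $1/N^2$ persists for a number of calls of order $n$. Indeed, take $W(s)=\frac L2\sum_{i>n/2}s_i^2$, $x_0=0$ and $M=N+1\leq n/8$. Choose unit vectors $a_k$ and $b_k$ supported on the first and on the second half of the coordinates respectively. Proposition~\ref{prop:oracle} gives $W(x_M)=0$, $\|x_M\|^2\leq4M$, and $W\geq L/(2M)$ on $\A^-$. After the rescaling of Section~\ref{sec:prelim}, the error is at least $LR^2/(8M^2)$. Hence, when $LR^2/\epsilon=n^2$, general metrics reduce the number of backward steps from order $n$ to order $\sqrt n\log n$.

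\bigskip

{\bf Smoother losses.} Proximal Newton methods improve on $1/N^2$, independently of $n$, when $W$ has more derivatives. The resisting oracle limits this gain as well.

\begin{theorem}\label{theo:smooth}
Let $2<p<\infty$, $R>0$ and $W(s)=\|s\|_p^p$ on $\R^n$, where $n$ is larger than a function of $p$ and $N$. For any algorithm with $N$ calls, there exists an affine set $\A$ such that $F=W+\iota_\A$ satisfies A\ref{A3} and
\[
F(\hat s)-\min F\geq c_p\,R^p\,(N+1)^{-(3p-2)/2},
\]
where $c_p>0$ depends only on $p$.
\end{theorem}

For $p=3$, the Hessian of $W$ is $6$-Lipschitz, and the exponent $7/2$ is that of the accelerated proximal Newton method of Monteiro and Svaiter (2013). For $p=4$, $W$ is a polynomial of degree four. Bounds on the derivatives of order five or more therefore cannot yield a dimension-free rate faster than $N^{-5}$.

\bigskip

{\bf The non-convex setting.} Here the metric is of no help, even for a quadratic $W$. The proof does not use Algorithm~\ref{algo}; it is a short adaptation of the chain of Carmon et al. (2020a).

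\begin{theorem}\label{theo:nonconvex}
Let $L,\Delta>0$, $q\geq C(N+1)^3$ and $W(s)=-\frac L2\|s\|^2$. For any randomized algorithm with $N$ calls, there exists $g$ satisfying A\ref{A1} such that $F(0)-\min F\leq\Delta$ and, with probability at least $1/2$,
\[
\dist\big(0,\nabla W(\hat s)+\partial g(\hat s)\big)^2\geq\frac{c\,L\Delta}{N+1}.
\]
\end{theorem}

Fort and Moulines (2023) measure stationarity by $\|s^+-s\|_B^2/\gamma^2$, where $s^+=\prox^B_{\gamma g}(s-\gamma B^{-1}\nabla W(s))$ and the spectrum of $B$ lies in $[v_{\min},v_{\max}]$. The vector $B(s-s^+)/\gamma+\nabla W(s^+)-\nabla W(s)$ belongs to $\nabla W(s^+)+\partial g(s^+)$, and its norm is at most $(\sqrt{v_{\max}}+L\gamma/\sqrt{v_{\min}})\,\|s^+-s\|_B/\gamma$. Their criterion thus controls ours at the price of one more call. Consequently, their bound $\Kprox=O(1/\epsilon)$ has the optimal order in $\epsilon$.

\bigskip

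{\bf What is not proved.} Theorems~\ref{theo:main} and \ref{theo:smooth} and the results of Section~\ref{sec:appli} concern deterministic algorithms, and the hard instance depends on the algorithm. Our affine sets have a small dimension, which the randomized method of Lee and Sidford (2014) is designed to exploit. We do not know whether randomization helps for affine sets of arbitrary dimension. The logarithmic gap in Corollary~\ref{coro:complexity} is also left open. Finally, an algorithm which inspects an explicit description of $g$ is outside the model, so our results are not lower bounds on running time.

\section{Application: linear programming and $\ell_p$ regression}\label{sec:appli}

In this section $g=\iota_\A$ for an unknown affine set $\A\subseteq\R^n$. A call is one weighted least squares solve, with one right-hand side.

\subsection{Linear programming}

Consider the task of deciding between the two cases
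\[
\text{(F)}\quad \exists s\in\A:\ \|s\|\leq1\ \text{ and }\ s\geq n^{-1}\one,
\qquad\qquad
\text{(I)}\quad \dist(\A,\R^n_+)\geq n^{-1},
\]
given that one of them holds. This is linear feasibility with an inverse polynomial margin on both sides.

\begin{theorem}\label{theo:LP}
Let $n\geq140^2$. Any algorithm which decides between {\rm (F)} and {\rm (I)} makes more than $\sqrt n/140$ calls in the worst case, and $C\sqrt n\log n$ calls suffice.
\end{theorem}

The lower bound applies to any deterministic combination of long steps, predictor-corrector rules, higher-order corrections and reweightings of the barrier, as long as $\A$ is accessed through the solves. The weight matrices need not be diagonal.

\subsection{$\ell_p$ regression}

\begin{theorem}\label{theo:lp}
Let $p\in[1,\infty]$, let $p'$ be its conjugate exponent, and set $\bar p=\max(p,p')$. Suppose that an algorithm with $N\geq1$ calls returns, for every affine set $\A\subseteq\R^n$, a point $\hat s\in\A$ such that $\|\hat s\|_p\leq\Lambda\min_{s\in\A}\|s\|_p$. Then
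\[
\Lambda\ \geq\ \frac{c\;n^{1/2-1/\bar p}}{N^{1-1/\bar p}\sqrt{N+\log n}}.
\]
\end{theorem}

With $\Lambda=2$, this gives $N+\log n\geq c\,n^{(\bar p-2)/(3\bar p-2)}$. For a fixed $p\neq2$, a $2$-approximation therefore requires
\[
N=\Omega\big(n^{|p-2|/(2p+|p-2|)}\big)\ \text{ if } 1<p<\infty,
\qquad
N=\Omega\big(n^{1/3}\big)\ \text{ if } p\in\{1,\infty\}.
\]
These are the exponents of the upper bounds recalled in Section~\ref{sec:wls}.

\section{Proofs of Section~\ref{sec:oracle}}\label{sec:proof3}

\subsection{Proof of Proposition~\ref{prop:oracle}}

Since $a_k\neq b_k$,
\[
2\ps{a_k-b_k}{a_k}_{B_k}=\|a_k-b_k\|^2_{B_k}+\|a_k\|_{B_k}^2-\|b_k\|_{B_k}^2\geq\|a_k-b_k\|_{B_k}^2>0 .
\]
This proves the first claim.

A point $\pi$ of an affine set $\A$ is the $B$-projection of $s$ onto $\A$ if and only if $\ps{B(s-\pi)}{\cdot}$ is constant on $\A$. As $\pi_k\in\A^-\subseteq\A^+$, it suffices to show that $\ps{y_k}{\cdot}$ is constant on $\A^+$. By definition of $\pi_k$, it takes the same value at $v_1,\dots,v_k$. Write $\pi_k=\sum_{l\leq k}\lambda_lv_l$. Then
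\[
y_k+\lambda_kB_k(a_k-b_k)=B_ks_k-\sum_{l<k}\lambda_lB_kv_l-\lambda_kB_kx_{k-1}\ \in U_k .
\]
The vector $x_k-v_k=t_ka_k-(a_k-b_k)$ lies in $U_k^\perp$. By the choice of $t_k$, it is also orthogonal to $B_k(a_k-b_k)$. Hence $\ps{y_k}{x_k}=\ps{y_k}{v_k}$. Finally, $x_M-x_k$ and the vectors $v_m-x_k$, $m>k$, are linear combinations of the $a_l$ and $b_l$ with $l>k$. These are orthogonal to $y_k$, because $y_k\in U_l$. The second claim follows.

We have $v_k=x_0+\sum_{l<k}t_la_l+a_k-b_k$ and $x_M=x_0+\sum_l t_la_l$. By orthogonality,
\begin{equation}\label{eq:biorth}
\ps{b_l}{v_k}=-\|b_k\|^2\,1_{l=k},\qquad \ps{b_l}{x_M}=0,\qquad \ps{x_0}{v_k}=\|x_0\|^2 .
\end{equation}
Taking affine combinations gives the third claim. \qed

\subsection{A preliminary lemma}

The proof below adapts the reweighting of leverage scores of Cohen et al. (2015).

\begin{lemma}\label{lem:spike}
Let $U\subseteq\R^n$ be a subspace of dimension at most $d$, where $d\geq1$. Let $S\subseteq\{1,\dots,n\}$ be nonempty and let $\alpha\geq d/|S|$. There exist $i\in S$ and a vector $r$ supported on $S$ such that
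\[
e_i-r\in U^\perp,\qquad \|r\|_\infty\leq\alpha,\qquad \|r\|^2\leq\alpha .
\]
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_n\in\R^d$ be the rows of a matrix whose columns span $U$. For $r$ supported on $S$, the first condition reads $u_i=\sum_{l\in S}r_lu_l$.

Fix $\eta>0$. For $\omega\in[0,1]^S$, set $G(\omega)=\eta\,\mathrm I+\sum_{l\in S}\omega_lu_lu_l^\top$. The map
\[
\omega\mapsto\Big(\alpha\big/\max\{\alpha,\ u_l^\top G(\omega)^{-1}u_l\}\Big)_{l\in S}
\]
is continuous from $[0,1]^S$ to itself, so it has a fixed point $\omega$ by Brouwer's theorem. Write $G=G(\omega)$ and $\ell_l=\omega_l\,u_l^\top G^{-1}u_l$. Then $\ell_l\leq\alpha$, with equality whenever $\omega_l<1$. Since
\[
\sum_{l\in S}\ell_l=d-\eta\tr G^{-1}<\alpha|S|,
\]
there is an index $i\in S$ with $\omega_i=1$.

Set $r_l=\omega_l\,u_l^\top G^{-1}u_i$ for $l\in S$. The Cauchy--Schwarz inequality gives $|r_l|\leq\sqrt{\omega_l\ell_l\ell_i}\leq\alpha$. Moreover,
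\[
\|r\|^2\leq\sum_{l\in S}\omega_l(u_l^\top G^{-1}u_i)^2\leq u_i^\top G^{-1}u_i\leq\alpha .
\]
Finally, $u_i-\sum_l r_lu_l=\eta G^{-1}u_i$. Its squared norm is at most $\eta\,u_i^\top G^{-1}u_i\leq\eta\alpha$, because $G\succeq\eta\,\mathrm I$. We conclude by letting $\eta\to0$ along a sequence on which $i$ is constant and $r$ converges.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:orthant}}

Set $\tau=(2n)^{-1/2}$ and $\alpha=12M/n$. The condition $1\leq M\leq\sqrt n/140$ implies
\begin{equation}\label{eq:numbers}
\alpha\leq\tau/8,\qquad \alpha\leq10^{-3},\qquad 48M/\tau\leq n/2 .
\end{equation}
We construct directions $a_k=e_{i_k}-r_k$ and $b_k=e_{j_k}-r'_k$ with $\|r_k\|^2\leq\alpha$ and $\|r_k'\|^2\leq\alpha$. Their squared norms then lie in $[0.9,1.1]$. Define the accumulated corrections
\[
\rho_k=\sum_{l\leq k}t_l\,r_l,\qquad \rho_k'=\sum_{l\leq k}\|b_l\|^{-2}\,r_l' .
\]
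All the coefficients in these sums belong to $(0,2]$. We maintain the bounds
\begin{equation}\label{eq:invariant}
\max\{\|\rho_k\|_\infty,\|\rho_k'\|_\infty\}\leq\frac\tau2,\qquad
\max\{\|\rho_k\|^2,\|\rho_k'\|^2\}\leq\frac{3k\tau}{2},
\end{equation}
which hold for $k=0$.

{\bf Step 1: the choice at call $k$.} Assume \eqref{eq:invariant} at index $k-1$. Let $S$ be the set of the coordinates at which both $\rho_{k-1}$ and $\rho'_{k-1}$ are at most $\tau/4$ in absolute value. Its complement has at most
\[
\frac{16}{\tau^2}\big(\|\rho_{k-1}\|^2+\|\rho'_{k-1}\|^2\big)\leq\frac{48M}{\tau}\leq\frac n2
\]
elements. Apply Lemma~\ref{lem:spike} to $S$ and to $U_k+\Span(\rho_{k-1},\rho'_{k-1})$; this gives a first vector of the form $e_i-r$. Add this vector to the subspace and apply the lemma again; this gives a second one. Both subspaces have dimension at most $4k+2\leq6M$, so our value of $\alpha$ is admissible. Let $a_k$ be the vector with the larger $B_k$-norm, and let $b_k$ be the other one. The conditions of line~\ref{line:choice} are satisfied.

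{\bf Step 2: the induction.} Outside $S$, the coordinates of $\rho_k$ and $\rho_{k-1}$ coincide. On $S$, those of $\rho_k$ are at most $\tau/4+2\alpha\leq\tau/2$ in absolute value. Since $a_k$ is orthogonal to $\rho_{k-1}$ and $i_k\in S$,
\[
|\ps{r_k}{\rho_{k-1}}|=|\ps{e_{i_k}}{\rho_{k-1}}|\leq\tau/4 .
\]
Therefore
\[
\|\rho_k\|^2\leq\|\rho_{k-1}\|^2+\tau+4\alpha\leq\|\rho_{k-1}\|^2+3\tau/2 .
\]
The same argument applies to $\rho_k'$, since $b_k$ is orthogonal to $\rho'_{k-1}$ and $j_k\in S$. This proves \eqref{eq:invariant} for all $k\leq M$.

{\bf Step 3: conclusion.} By \eqref{eq:invariant},
\[
x_M=\tau\one+\sum_kt_ke_{i_k}-\rho_M\geq\frac\tau2\,\one,
\qquad
x_0+z=\tau\one+\sum_k\frac{e_{j_k}}{\|b_k\|^2}-\rho'_M\geq0 .
\]
By orthogonality, $\|x_M\|^2\leq\frac12+4.4M\leq5M$ and $\|x_0+z\|^2\leq\frac12+M/0.9\leq2M$. Let $s\in\A^-$. Proposition~\ref{prop:oracle} gives $\ps{x_0+z}{s}=\frac12-1$, so that
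\[
\tfrac12=-\ps{x_0+z}{s}\leq\ps{x_0+z}{s_-}\leq\sqrt{2M}\,\|s_-\| .
\]
This concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:flat}}

We construct $b_k=e_{j_k}-r_k$ and set $\rho_k=\sum_{l\leq k}r_l/\|b_l\|^2$. Consider call $k$, and write $B=B_k$. Let $S$ be the set of the coordinates at which $x_{k-1}$ is at most $80\sqrt{M/n}$ in absolute value. By induction, $\|x_{k-1}\|^2=\sum_{l<k}t_l^2\|a_l\|^2\leq3200M$, so $|S|\geq n/2$. Let $H$ be the space of the vectors of $U_k^\perp$ which are supported on $S$. Let $P$ be the orthogonal projector onto $H$, and set $T=\tr(PBP)$.

{\bf Step 1: the choice of $b_k$.} The space $H$ has codimension at most $4M$ in $\R^S$. Hence
\[
\sum_{j\in S}\|e_j-Pe_j\|^2\leq4M,\qquad
\sum_{j\in S}\ps{e_j-Pe_j}{\rho_{k-1}}^2\leq\|\rho_{k-1}\|^2,\qquad
\sum_{j\in S}\|Pe_j\|_B^2=T .
\]
In each sum, at most a quarter of the terms exceed four times the average. There is thus an index $j_k\in S$ such that $b_k=Pe_{j_k}$ and $r_k=e_{j_k}-b_k$ satisfy
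\begin{equation}\label{eq:three}
\|r_k\|^2\leq\frac{32M}n,\qquad
|\ps{r_k}{\rho_{k-1}}|\leq\sqrt{\frac8n}\,\|\rho_{k-1}\|,\qquad
\|b_k\|_B^2\leq\frac{8T}n .
\end{equation}
In particular, $\|b_k\|^2=1-\|r_k\|^2\in[1/2,1]$ and $\|b_k\|_1\leq1+\sqrt{32M}\leq7\sqrt M$.

{\bf Step 2: the choice of $a_k$.} Let $\xi$ be a standard Gaussian vector of the space $H\cap b_k^\perp$, and set $Z=\|\xi\|_B^2$. Since $n\geq64$,
\[
\mathbb E[Z]=T-\frac{\|b_k\|_B^2}{\|b_k\|^2}\geq\Big(\frac n8-2\Big)\|b_k\|_B^2\geq\frac n{16}\|b_k\|_B^2 .
\]
A nonnegative Gaussian quadratic form satisfies $\mathbb E[Z^2]\leq3\,\mathbb E[Z]^2$. By the Paley--Zygmund inequality, $Z\geq\mathbb E[Z]/2$ with probability at least $1/12$. On the other hand,
\[
\mathbb P\big(\|\xi\|^2>25n\big)+\mathbb P\big(\|\xi\|_\infty>2\sqrt{\log n}\big)\leq\frac1{25}+\frac2n<\frac1{12}.
\]
Hence, for some realization of $\xi$, the vector $a_k=\sqrt{32/n}\;\xi$ satisfies
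\[
\|a_k\|_B\geq\|b_k\|_B,\qquad \|a_k\|^2\leq800,\qquad \|a_k\|_\infty\leq12\sqrt{(\log n)/n}.
\]
The conditions of line~\ref{line:choice} are satisfied.

{\bf Step 3: the hidden point.} At each call, only the coordinates in $S$ are modified. Therefore
\[
\|x_M\|_\infty\leq80\sqrt{M/n}+24\sqrt{(\log n)/n}\leq84\sqrt{(M+\log n)/n},
\]
and $\|x_M\|_p\leq n^{1/p}\|x_M\|_\infty$.

{\bf Step 4: the set $\A^-$.} By \eqref{eq:three},
\[
\|\rho_k\|^2\leq\|\rho_{k-1}\|^2+4\sqrt{8/n}\,\|\rho_{k-1}\|+128M/n .
\]
Thus $D=\max_k\|\rho_k\|$ satisfies $D^2\leq4M\sqrt{8/n}\,D+128M^2/n$, which gives $D\leq19M/\sqrt n$. Since $z=\sum_ke_{j_k}/\|b_k\|^2-\rho_M$, we obtain $\|z\|_1\leq21M$. By orthogonality, $\|z\|^2\leq2M$. H\"older's inequality yields, for the conjugate exponent $p'$,
\[
\|z\|_{p'}\leq\|z\|_1^{1-2/p}\|z\|^{2/p}\leq21M^{1-1/p}.
\]
The result follows, because $1=|\ps zs|\leq\|z\|_{p'}\|s\|_p$ for every $s\in\A^-$. \qed

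\section{Proofs of Section~\ref{sec:theory}}\label{sec:proof4}

\subsection{Two preliminary remarks}\label{sec:prelim}

{\bf Scaling.} For $\sigma>0$, the $B$-projection of $s$ onto $\sigma\A$ is $\sigma$ times the $B$-projection of $s/\sigma$ onto $\A$. The resisting oracle may therefore divide the query points by a factor $\sigma$ fixed in advance, and multiply its answers by $\sigma$. The instances are then $\sigma\A^\pm$.

{\bf The output.} Given an algorithm with $N$ calls, append the call $(\hat s,\mathrm I)$ and set $M=N+1$. If $\hat s\in\sigma\A^+$, then $\hat s$ is the last answer, so it belongs to $\sigma\A^-$. Hence, on the instance $\sigma\A^+$, either $F(\hat s)=+\infty$ or $\hat s\in\sigma\A^-$.

\subsection{Proof of Theorem~\ref{theo:main} and Corollary~\ref{coro:complexity}}

Apply Proposition~\ref{prop:orthant} with $M=N+1$, and take $\A=\sigma\A^+$ with $\sigma=R/\sqrt{5M}$. The point $\sigma x_M\in\A$ is nonnegative and has norm at most $R$. Thus $\min F=0$ and A\ref{A3} holds. On $\sigma\A^-$,
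\[
W\geq\frac L2\cdot\frac{\sigma^2}{8M}=\frac{LR^2}{80M^2}.
\]
This proves the theorem.

For the corollary, let $M$ be the integer on the left-hand side, and assume that $M\geq1$. By the theorem, any algorithm with at most $M-1$ calls has a worst-case error of at least $81\epsilon/80$. Hence $\Kprox\geq M$. The upper bound follows from the guarantee of FISTA and from Proposition~\ref{prop:upper}. \qed

\subsection{Proof of Theorem~\ref{theo:smooth}}

Apply Proposition~\ref{prop:flat} with $M=N+1$. The bound on $\|x_M\|_p$ tends to zero as $n\to\infty$. For $n$ large enough, we thus have
\[
\min_{\A^-}W-\min_{\A^+}W\geq\tfrac12\,21^{-p}M^{1-p}.
\]
Write the minimizer of $W$ on $\A^+$ as $s_\star=x_M+\sum_k\lambda_k(v_k-x_M)$. By \eqref{eq:biorth},
\[
|\lambda_k|=\frac{|\ps{b_k}{s_\star}|}{\|b_k\|^2}\leq14\sqrt M\,\|s_\star\|_p\leq14\sqrt M\,\|x_M\|_p .
\]
The norms $\|v_k-x_M\|$ are bounded by a function of $M$, and $\|x_M\|\leq57\sqrt M$. Hence $\|s_\star\|\leq60\sqrt M$ for $n$ large enough. We conclude by taking $\A=\sigma\A^+$ with $\sigma=R/(60\sqrt M)$. \qed

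\subsection{Proof of Theorem~\ref{theo:nonconvex}}

{\bf Step 1: the instance.} Fix two smooth nondecreasing functions $\psi$ and $\phi$. The first one equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The second one takes values in $[0,4]$, has slope $1$ on $[-1,1]$, and has slope $0$ outside $[-2,2]$. Set
\[
h(a,b)=\int_b^0\psi(-u)\,\mathrm du-\psi(a)\phi(b).
\]
The function $h$ is at least $-4$, is nonincreasing in each variable, and vanishes on $[-1/2,1/2]^2$. It satisfies $\partial_2h(a,b)\leq-1$ when $a\geq1$ and $b\leq1$. Let $K\geq1$ bound the norms of its gradient and of its Hessian.

Let $M=N+1$, and let $u_1,\dots,u_M$ be a uniformly random orthonormal family of $\R^q$. Set $\theta_0(s)=1$ and $\theta_l(s)=\ps{u_l}{s}$. Let $\mathcal B$ be the centered closed ball of radius $\varrho=5K\sqrt M$. For $0\leq k\leq M$, define
\[
f_k=\sum_{l=1}^kh(\theta_{l-1},\theta_l),\qquad g_k=5K\|\cdot\|^2+f_k+\iota_{\mathcal B}.
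\]
Since $\|\nabla^2f_k\|\leq2K$, each $g_k$ is $8K$-strongly convex. Take $L=10K$ and $g=g_M$. Then $F=f_M+\iota_{\mathcal B}$ and $F(0)-\min F\leq4M$.

{\bf Step 2: each call reveals at most one vector.} Run the algorithm with the $k$-th call answered by $\pi_k=\prox^{B_k}_{g_k}(s_k)$. Set $\pi'_k=\prox^{B_k}_{g_{k-1}}(s_k)$ for $k\leq N$. Set $\pi'_M=\hat s$ if $\hat s\in\mathcal B$, and $\pi_M'=0$ otherwise. The point $\pi_k'\in\mathcal B$ is a function of the random seed and of $u_1,\dots,u_{k-1}$. For $l\geq k$, Chebyshev's inequality therefore gives
\[
\mathbb P\big(|\theta_l(\pi_k')|>1/4\big)\leq16\varrho^2/(q-M).
\]
As $q\geq CM^3$, with probability at least $1/2$ we have $|\theta_l(\pi'_k)|\leq1/4$ for all $1\leq k\leq l\leq M$. We work on this event.

The function $f_k-f_{k-1}$ is $K$-Lipschitz, so strong convexity gives $\|\pi_k-\pi'_k\|\leq1/8$. Thus $|\theta_l(\pi_k)|\leq3/8$ for all $l\geq k$, and $g=g_k$ in a neighborhood of $\pi_k$. By convexity, $\pi_k=\prox_g^{B_k}(s_k)$. By induction on $k$, the run coincides with the true one.

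{\bf Step 3: the output is not stationary.} If $\hat s\notin\mathcal B$, then $\partial g(\hat s)$ is empty. Otherwise $\theta_M(\hat s)<1$. Let $j\geq1$ be the first index with $\theta_j(\hat s)<1$. The properties of $h$ give $\ps{u_j}{\nabla f_M(\hat s)}\leq-1$.

Any element of $\nabla W(\hat s)+\partial g(\hat s)$ has the form $\nabla f_M(\hat s)+\lambda\hat s$, where $\lambda\geq0$, and $\lambda=0$ unless $\|\hat s\|=\varrho$. If $\lambda\leq1/2$, its scalar product with $u_j$ is at most $-1/2$. If $\lambda>1/2$, its norm is at least $\varrho/2-2K\sqrt M\geq1/2$. The squared distance is thus at least $1/4$.

By Fubini's theorem, this conclusion holds with probability at least $1/2$ for some fixed family $(u_l)$. For general $L$ and $\Delta$, replace $g$ with $\frac{L\sigma^2}{10K}\,g(\cdot/\sigma)$, where $\sigma^2=10K\Delta/(4ML)$. The squared distance is then at least $L\Delta/(160KM)$. \qed

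\section{Proofs of Section~\ref{sec:appli}}\label{sec:proof5}

\subsection{Proof of Theorem~\ref{theo:LP}}

Apply Proposition~\ref{prop:orthant} with $M=\lfloor\sqrt n/140\rfloor$, and scale by $\sigma=(5M)^{-1/2}$. The point $\sigma x_M$ has norm at most $1$, and its coordinates are at least $(40nM)^{-1/2}\geq1/n$. Hence $\sigma\A^+$ satisfies (F). The distance from $\sigma\A^-$ to $\R_+^n$ is at least $1/(\sqrt{40}\,M)\geq1/n$, so $\sigma\A^-$ satisfies (I). An algorithm with $M$ calls receives the same answers on these two instances.

For the upper bound, run the algorithm of Proposition~\ref{prop:upper} on \eqref{eq:hinge} with $L=R=1$ and $\epsilon=1/(4n^2)$. In case (F), it returns a point $\hat s\in\A$ with $\|\hat s_-\|<1/n$, which can be checked with one more call. In case (I), no such point exists. \qed

\subsection{Proof of Theorem~\ref{theo:lp}}

Set $M=2N$. If $M>n/64$, the claim follows from $\Lambda\geq1$ when $c$ is small enough. Otherwise, we use Proposition~\ref{prop:flat} and set $m^\pm=\min_{s\in\A^\pm}\|s\|_{\bar p}$. Then
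\[
\frac{m^-}{m^+}\geq\frac{n^{1/2-1/\bar p}}{1764\,M^{1-1/\bar p}\sqrt{M+\log n}} .
\]
Here $m^+>0$. Indeed, by \eqref{eq:biorth}, the only point of $\A^+$ orthogonal to all the $b_k$'s is $x_M$, and $x_M\neq0$. It remains to show that $\Lambda\geq m^-/m^+$.

{\bf The case $p\geq2$.} The algorithm has the same output $\hat s$ on $\A^-$ and on $\A^+$. Hence $m^-\leq\|\hat s\|_p\leq\Lambda m^+$.

{\bf The case $p<2$.} For an affine set $\A$ which does not contain $0$, define
\[
\A^\circ=\{u\in\R^n:\ \ps us=1\ \text{ for all } s\in\A\}.
\]
By the Hahn--Banach theorem, $\min_{\A^\circ}\|\cdot\|_p=1/\min_\A\|\cdot\|_{p'}$.

The $B$-projection of a point $s$ onto $\A^\circ$ can be computed with two calls to $\A$. Let $\omega_0$ and $\omega_1$ be the $B^{-1}$-projections of $0$ and of $-Bs$ onto $\A$, and set
\[
u=s+B^{-1}\omega_1+\lambda B^{-1}\omega_0,
\]
where $\lambda$ is determined by $\ps{u}{\omega_0}=1$. Both $B^{-1}\omega_0$ and $s+B^{-1}\omega_1$ have a constant scalar product with the points of $\A$, so $u\in\A^\circ$. The vector $B(u-s)$ lies in the span of $\A$, so it has a constant scalar product with the points of $\A^\circ$. Therefore $u$ is the required projection.

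Running the given algorithm on $\A^\circ$ thus defines an algorithm with $M$ calls to $\A$, and we apply the resisting oracle to the latter. The output $\hat s$ is the same for $(\A^-)^\circ$ and for $(\A^+)^\circ$. Hence $1/m^+\leq\|\hat s\|_p\leq\Lambda/m^-$. \qed

\appendix

\section{Proof of Proposition~\ref{prop:upper}}

Let $\beta$ be a $\nu$-self-concordant barrier of a convex body $\mathcal Q$. At an interior point $\omega$, write $\|\cdot\|_\omega$ for the norm induced by $\nabla^2\beta(\omega)$, and $\|\cdot\|_\omega^*$ for its dual. We use the following facts (Nesterov, 2004, Sections 4.1 and 4.2).
\begin{itemize}
\item[(B1)] $\|\nabla\beta(\omega)\|_\omega^*\leq\sqrt\nu$, and $\ps{\nabla\beta(\omega)}{\omega'-\omega}\leq\nu$ for all $\omega'\in\mathcal Q$.
\item[(B2)] If $\lambda=\|\delta\|_\omega<1$, then $\omega+\delta$ is interior to $\mathcal Q$ and
\[
\|\nabla\beta(\omega+\delta)-\nabla\beta(\omega)-\nabla^2\beta(\omega)\delta\|^*_{\omega+\delta}\leq\lambda^2/(1-\lambda)^2 .
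\]
\item[(B3)] If $t>0$ and $\|\nabla\beta(\omega)+t\xi\|_\omega^*\leq1/9$, then $\ps{\xi}{\omega-\omega'}\leq2\nu/t$ for all $\omega'\in\mathcal Q$.
\end{itemize}
The parameters of barriers add under sums and are preserved under affine substitutions. Every convex body of $\R^2$ has a $2$-self-concordant barrier (Lee and Yue, 2021).

{\bf Step 1: initialization.} With one call, compute $s_0=\prox_g^{L\mathrm I}(-\nabla W(0)/L)$. The Euclidean Forward-Backward map is nonexpansive and fixes $s_\star$, so $\|s_0-s_\star\|\leq R$. The vector $\zeta=\nabla W(s_0)-\nabla W(0)-Ls_0$ belongs to $\partial F(s_0)$, and $\|\zeta\|\leq4LR$.

{\bf Step 2: a centered barrier.} We may assume that $X_i\neq0$ for all $i$. Set $u_i(s)=\ps{X_i}{s-s_0}/(R\|X_i\|)$, and define the convex function $\phi_i\geq0$ by
\[
LR^2\phi_i(u_i(s))=n^{-1}\big(W_i(s)-W_i(s_0)-\ps{\nabla W_i(s_0)}{s-s_0}\big).
\]
The sum over $i$ of these quantities is at most $L\|s-s_0\|^2/2$, so $\phi_i\leq1/2$ on $[-1,1]$.

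Let $K_i=\{(u,v):|u|\leq1,\ \phi_i(u)\leq v\leq3\}$ and $o=(0,2)$. If $\omega\in K_i$, then $o-(\omega-o)/2\in K_i$. Let $\beta_i^0$ be a $2$-self-concordant barrier of $K_i$, and set $h_i=\nabla\beta^0_i(o)$. By (B1), $\ps{h_i}{\cdot-o}$ takes values in $[-4,2]$ on $K_i$. By (B2), the dual local norm of $h_i$ is therefore at most $3$ everywhere. Thus $\beta_i=\beta_i^0-\ps{h_i}{\cdot}$ is a barrier of $K_i$ with parameter $(3+\sqrt2)^2\leq20$, and it is minimized at $o$.

For $\omega=(s,v)\in\R^q\times\R^n$, set
\begin{align*}
\beta(\omega)&=\sum_{i=1}^n\beta_i(u_i(s),v_i)-\log\big(R^2-\|s-s_0\|^2\big),\\
G(\omega)&=g(s)+W(s_0)+\ps{\nabla W(s_0)}{s-s_0}+LR^2\sum_{i=1}^nv_i .
\end{align*}
Then $\beta$ is a barrier with parameter $\nu=20n+1$ of a convex body $\mathcal Q$. We have $F(s)\leq G(s,v)$ on $\mathcal Q$, and $\min_{\mathcal Q}G=\min F$. At $\omega_0=(s_0,2\one)$, we have $\nabla\beta(\omega_0)=0$ and $\xi_0=(\zeta,LR^2\one)\in\partial G(\omega_0)$. By (B2),
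\[
\|\xi_0\|^*_{\omega_0}\leq\sup_{\omega\in\mathcal Q}\ps{\xi_0}{\omega-\omega_0}\leq(n+4)LR^2 .
\]

{\bf Step 3: path following.} We maintain a triple $(\omega,\xi,t)$ such that $\xi\in\partial G(\omega)$ and $\|\nabla\beta(\omega)+t\xi\|_\omega^*\leq1/9$. This holds initially with $t_0=1/(9(n+4)LR^2)$.

Set $t'=(1+1/(8\sqrt\nu))\,t$. By (B1), $\|\nabla\beta(\omega)+t'\xi\|^*_\omega\leq1/4$. Compute
\[
\delta=\argmin_{d}\Big(t'G(\omega+d)+\ps{\nabla\beta(\omega)}{d}+\frac12\|d\|_\omega^2\Big).
\]
Since $G$ is linear in $v$, eliminating $v$ leaves $t'g$ plus a known positive definite quadratic in $s$. This step therefore costs one call.

The vector $\xi'=-(\nabla\beta(\omega)+\nabla^2\beta(\omega)\delta)/t'$ belongs to $\partial G(\omega+\delta)$. By monotonicity of $\partial G$,
\[
0\leq t'\ps{\xi'-\xi}{\delta}=-\|\delta\|_\omega^2-\ps{\nabla\beta(\omega)+t'\xi}{\delta},
\]
so $\|\delta\|_\omega\leq1/4$. By (B2), the triple $(\omega+\delta,\xi',t')$ satisfies the invariant.

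By (B3) and the convexity of $G$, the current point satisfies $F(s)-\min F\leq2\nu/t$. This is at most $\epsilon$ after $O(\sqrt n\log(2nLR^2/\epsilon))$ iterations. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adil, D., Bullins, B., Jambulapati, A., Sidford, A. (2024). Convex optimization with $p$-norm oracles. arXiv preprint.

Adil, D., Kyng, R., Peng, R., Sachdeva, S. (2019). Iterative refinement for $\ell_p$-norm regression. {\em SODA}.

Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. {\em SIAM J. Appl. Algebra Geom.} 2.

Allamigeon, X., Gaubert, S., Vandame, N. (2022). No self-concordant barrier interior point method is strongly polynomial. {\em STOC}.

Arjevani, Y., Shamir, O., Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. {\em Math. Program.} 178.

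Beck, A., Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. {\em SIAM J. Imaging Sci.} 2.

Bonettini, S., Porta, F., Ruggiero, V. (2016). A variable metric forward-backward method with extrapolation. {\em SIAM J. Sci. Comput.} 38.

Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020a). Lower bounds for finding stationary points I. {\em Math. Program.} 184.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K. (2020b). Acceleration with a ball optimization oracle. {\em NeurIPS}.

Chen, G., Rockafellar, R.T. (1997). Convergence rates in forward-backward splitting. {\em SIAM J. Optim.} 7.

Chin, H.H., M\k{a}dry, A., Miller, G., Peng, R. (2013). Runtime guarantees for regression problems. {\em ITCS}.

Chouzenoux, E., Pesquet, J.-C., Repetti, A. (2014). Variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function. {\em J. Optim. Theory Appl.} 162.

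Christiano, P., Kelner, J., M\k{a}dry, A., Spielman, D., Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. {\em STOC}.

Cohen, M., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A. (2015). Uniform sampling for matrix approximation. {\em ITCS}.

Combettes, P., V\~u, B. (2014). Variable metric forward-backward splitting with applications to monotone inclusions in duality. {\em Optimization} 63.

Deza, A., Nematollahi, E., Terlaky, T. (2008). How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. {\em Math. Program.} 113.

Ene, A., Vladu, A. (2019). Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. {\em ICML}.

Fort, G., Moulines, E. (2023). Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631.

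Garber, D. (2026). Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

Jang, U., Das Gupta, S., Ryu, E. (2023). Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv preprint.

Lee, J., Sun, Y., Saunders, M. (2014). Proximal Newton-type methods for minimizing composite functions. {\em SIAM J. Optim.} 24.

Lee, Y.T., Sidford, A. (2014). Path finding methods for linear programming. {\em FOCS}.

Lee, Y.T., Yue, M.-C. (2021). Universal barrier is $n$-self-concordant. {\em Math. Oper. Res.} 46.

Li, X., Yuan, Y. (2026). A decomposed bilevel search for variable-metric proximal gradient methods. arXiv:2608.25557.

Monteiro, R., Svaiter, B. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. {\em SIAM J. Optim.} 23.

Nemirovski, A., Yudin, D. (1983). {\em Problem Complexity and Method Efficiency in Optimization}. Wiley.

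Nesterov, Y. (2004). {\em Introductory Lectures on Convex Optimization}. Kluwer.

Nesterov, Y., Nemirovskii, A. (1994). {\em Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

Renegar, J. (1988). A polynomial-time algorithm, based on Newton's method, for linear programming. {\em Math. Program.} 40.

Suzuki, Y., Ono, S. (2026). Learning variable metrics for convergent proximal splitting algorithms. arXiv:2610.22204.

Todd, M., Ye, Y. (1996). A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. {\em Ann. Oper. Res.} 62.

Tran-Dinh, Q., Kyrillidis, A., Cevher, V. (2014). An inexact proximal path-following algorithm for constrained convex minimization. {\em SIAM J. Optim.} 24.

Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. {\em NeurIPS}.

Zhou, D. (2026). Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

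\endgroup
\end{document}
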